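\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\capa}{cap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Worst-Case Numerical Rank of Elliptic Kernel Matrices on Arbitrary Point Sets: A Geometric Characterization at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be disjoint finite subsets of the unit cube in a fixed dimension $d\ge3$, intermingled in any way. We study the numerical rank of the matrix $[G(x,y)]_{x\in X,y\in Y}$, where $G$ is the Coulomb kernel or the Green's function of any symmetric, uniformly elliptic operator $-\operatorname{div}A\nabla$. Let $\delta=\min\{\dist(X,Y),1/2\}$, and let $\CC_\eps$ be $\log^{d-1}(1/\eps)$ times the conformal capacity between the $\eps$-neighborhoods of $X$ and $Y$. For $\eps\le\delta/4$, we show that rank $O(\CC_\eps)$ suffices for entrywise error $\eps$. Our main result is a converse for \emph{every} pair of point sets: if $\eps$ is below a fixed power of $\delta$, then some perturbation of $A$ of prescribed, arbitrarily small size makes rank $\Omega(\CC_\eps)$ necessary. The constants do not depend on the points or on their number. In this range of accuracies, $\CC_\eps$ is comparable to the maximum number of disjoint short chains of cubes from $X$ to $Y$, and it can be estimated within a constant factor in almost linear time without evaluating the kernel. The perturbation cannot be omitted in general. It is not needed for the Coulomb kernel on finely sampled solid bodies.
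\end{abstract}

\section{Introduction}

Two finite sets $X=\{x_i\}_{i=1}^m$, $Y=\{y_j\}_{j=1}^n$ in $\R^d$ and a function $\kappa$ determine the \emph{kernel matrix} $K_{XY}=[\kappa(x_i,y_j)]$. How far it can be compressed is measured by the \emph{numerical rank}
\[
\rank_\eps(K_{XY}):=\min\{\rank L:\ \norm{K_{XY}-L}_{\max}\le\eps\}.
\]
When $X$ and $Y$ lie in well-separated boxes, this number is bounded by the length of an expansion of the kernel, as in the fast multipole method \cite{GR}.

Cai, Chow and Xi \cite{CCX} remove the separation assumption. They select subsets $S_1\subseteq X$ and $S_2\subseteq Y$ from the geometry of the data and form approximations such as
\begin{equation}\label{eq:cur}
K_{XY}\approx K_{XS_2}K_{S_1S_2}^{+}K_{S_1Y}.
\end{equation}
Their error bounds contain terms proportional to the covering radii of the subsets, defined by $\delta_{Z,S}=\max_{z\in Z}\dist(z,S)$. These bounds certify an error $\eps$ only if the subsets resolve the data at a scale of order $\eps$. Yet their experiments with $1/|x-y|$ in $\R^3$ show effective compression even when the bounding boxes of $X$ and $Y$ overlap. This raises a question that comes before any rule for selecting points: how many points does a given intermingled configuration need, and can this number be read off from its geometry?

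In the plane there is a classical theory. The singular values of Cauchy-like and analytic kernel matrices are bounded by Zolotarev numbers, whose decay is governed by the capacity of a condenser \cite{BT,Webb}. For holomorphic functions of several variables, a pluripotential capacity gives the asymptotics of Kolmogorov widths \cite{BN}. These results rest on complex analysis.

For elliptic kernels in $\R^d$, the standard estimates concern well-separated regions. Bebendorf and Hackbusch \cite{BH} proved that $O(\log^{d+1}(1/\eps))$ terms suffice, even for measurable coefficients. Ma \cite{Ma} lowered the exponent to $d$, and Hauck, Ma and Peterseim \cite{HMP} recently obtained the width estimate that corresponds to the optimal exponent $d-1$. Other shapes are treated by covering arguments, with constants that depend on the shape. For intermingled data, the dependence on shape is the quantity of interest. Asymptotics as $\eps\to0$ do not reveal it either, because the numerical rank of a fixed matrix is eventually constant.

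We therefore seek estimates that are uniform over all finite point sets. Throughout, $d\ge3$, the sets $X,Y\subset Q_0:=[0,1]^d$ are finite, nonempty and disjoint, and
\[
\delta:=\min\{\dist(X,Y),1/2\}.
\]
A \emph{medium} is a measurable symmetric matrix field $A$ on $\R^d$ with $I\preceq A\preceq\Lambda I$. We write $G_A$ for the Green's function of $-\operatorname{div}A\nabla$ on $\R^d$ and $K^A_{XY}$ for its kernel matrix. The medium $A=I$ gives a multiple of the Coulomb kernel $|x-y|^{2-d}$.

The \emph{conformal capacity} of two disjoint compact sets is
\[
\capa(E,F):=\inf_u\int_{\R^d}|\nabla u|^d .
\]
The infimum is over \emph{admissible} functions: $u$ is Lipschitz, constant outside some ball, $0$ on $E$ and $1$ on $F$. Finite sets have capacity zero, so we pass to the closed $\eps$-neighborhoods $X^\eps,Y^\eps$ and define
\[
\CC_\eps=\CC_\eps(X,Y):=\log^{d-1}(1/\eps)\,\capa(X^\eps,Y^\eps).
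\]
Our main result, Theorem \ref{thm:main}, states that for every $X$, $Y$, $A$ and every $\eta\in(0,1]$,
\begin{equation}\label{eq:main}
c\,\CC_\eps(X,Y)\ \le\ \max_{A\preceq A'\preceq(1+\eta)A}\rank_\eps\bigl(K^{A'}_{XY}\bigr)\ \le\ C\,\CC_\eps(X,Y)
\qquad\text{for }0<\eps\le\delta^{k}.
\end{equation}
The positive constants $c,C,k$ depend only on $d,\Lambda,\eta$, and the upper bound already holds for $\eps\le\delta/4$. Thus, at high accuracy, $\CC_\eps$ is the best possible rank bound that is stable under small changes of the medium. It is optimal for each dataset separately. We are not aware of an earlier characterization of this kind for $d\ge3$.

We address three questions. (1) What rank suffices for arbitrary point sets? (2) Can this rank be computed from the points alone? (3) Is it necessary? The third is the hardest. We show that the capacity counts disjoint short chains of cubes from $X$ to $Y$, and we place a wire along each chain. For perfectly conducting wires, a large minor of the kernel matrix becomes a Gram determinant that is easy to bound from below. Analytic continuation in the conductivity then carries this bound to wires that barely differ from their surroundings. A discrete precedent is the relation between minors and disjoint paths in resistor networks \cite{CIM}.

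Sections \ref{sec:upper}, \ref{sec:ind} and \ref{sec:lower} answer the three questions in turn. Section \ref{sec:coulomb} treats the unperturbed Coulomb kernel and gives examples, and Section \ref{sec:concl} concludes.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants never depend on $X$, $Y$ or the accuracy. Singular values are denoted by $s_1\ge s_2\ge\cdots$. For $\eps\le\delta/4$ and $k\ge1$ we have
\begin{equation}\label{eq:basic}
\CC_{\eps^k}\le k^{d-1}\CC_\eps,\qquad \CC_\eps\lesssim\eps^{-2d}.
\end{equation}
The first inequality follows from the monotonicity of the capacity, and the second from the admissible function $\min\{1,2\dist(\cdot,X^\eps)/\delta\}$.

\section{Upper bound for the numerical rank}\label{sec:upper}

This section bounds the rank by the capacity. Constants depend only on $d$ and $\Lambda$.

\subsection{Analytic preparation}

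Let $H\subset L^{2d/(d-2)}$ be the completion of $C_c^\infty(\R^d)$ in the inner product $a(f,g)=\int A\nabla f\cdot\nabla g$, with norm $\norm{\cdot}$. For a closed set $E$, let $H_E$ be the orthogonal complement of $C_c^\infty(\R^d\setminus E)$. It consists of the elements of $H$ that are $A$-harmonic outside $E$. Let $P_E$ be the orthogonal projection onto $H_E$.

We use the following standard facts \cite{LSW,GT}. The Green's function is symmetric, is $A$-harmonic in each variable off the diagonal, and satisfies $0<G_A(x,y)\lesssim|x-y|^{2-d}$. For compactly supported $w\in L^2$, the function $f=\int G_A(\cdot,z)w(z)\,dz$ is the element of $H$ with $a(f,\varphi)=\int w\varphi$ for all $\varphi\in H$. If $f$ is $A$-harmonic in $B(x,\rho)$, then $|f(x)|\lesssim\rho^{-d/2}\norm{f}_{L^2(B(x,\rho))}$.

The first lemma replaces point sources by sources of finite energy.

\begin{lemma}\label{lm:point}
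For each $x\in\R^d$ and $\rho>0$ there is $w_x\in L^2(B(x,\rho))$ with $\int w_x=1$ and the following properties.
\begin{enumerate}
\item The element $g_x\in H$ defined by $a(g_x,\varphi)=\int w_x\varphi$ satisfies $\norm{g_x}\lesssim\rho^{1-d/2}$.
\item Suppose that $|x-y|>2\rho$ and that the medium $A'$ is a constant multiple of $A$ on each of $B(x,\rho)$ and $B(y,\rho)$. Then
\[
G_{A'}(x,y)=\iint w_x(\xi)\,G_{A'}(\xi,\zeta)\,w_y(\zeta)\,d\xi\,d\zeta .
\]
In particular, $G_A(x,y)=a(g_x,g_y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Evaluation at $x$ is a functional of norm $O(\rho^{-d/2})$ on the $A$-harmonic functions in $L^2(B(x,\rho))$. Let $w_x$ be its Riesz representative. Testing with a constant gives $\int w_x=1$. The H\"older and Sobolev inequalities give $\norm{\varphi}_{L^2(B(x,\rho))}\lesssim\rho\norm{\varphi}$, which proves the first claim. On the two balls, $A$ and $A'$ have the same harmonic functions. Applying the reproducing property in each variable proves the second claim.
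\end{proof}

The next lemma bounds the interaction between two sets by the energy of a cutoff function. It combines the identity behind Caccioppoli's inequality with the Cwikel--Lieb--Rozenblum inequality \cite[Theorem XIII.12]{RS}. The latter states that, for $V\ge0$, a subspace of $H$ whose nonzero elements satisfy $\int Vf^2>\int|\nabla f|^2$ has dimension at most $L_d\int V^{d/2}$. Put $L:=L_d\Lambda^{d/2}$.

\begin{lemma}\label{lm:shell}
Let $E,F$ be nonempty closed sets. Let $\chi$ be Lipschitz, constant outside a ball, $1$ on $E$ and $0$ on $F$. With $J=\int|\nabla\chi|^d$,
\[
s_j(P_FP_E)^2\le\Bigl(1+\bigl(j/(LJ)\bigr)^{2/d}\Bigr)^{-1},\qquad j\ge1.
\]
\end{lemma}
\begin{proof}
Multiplication by a Lipschitz function that is constant outside a ball is bounded on $H$. If that function vanishes on a closed set $S$, the product lies in $H_S^\perp$. This is standard for $f\in C_c^\infty$ and extends to $H$ by density.

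Let $f\in H_E$ with $\norm f=1$, and put $W(f)=\int f^2A\nabla\chi\cdot\nabla\chi$. Since $1-\chi$ and $1-\chi^2$ vanish on $E$, we have $a(f,\chi f)=a(f,\chi^2f)=1$. Hence
\[
\norm{\chi f}^2=a(f,\chi^2f)+W(f)=1+W(f).
\]
Since $\chi f\perp H_F$,
\[
1=a\bigl((I-P_F)f,\chi f\bigr)^2\le\bigl(1-\norm{P_Ff}^2\bigr)\bigl(1+W(f)\bigr).
\]
Thus $\norm{P_Ff}^2\le W(f)/(1+W(f))$. By the min-max principle, $s_j(P_FP_E)^2\le\lambda_j/(1+\lambda_j)$, where $\lambda_j$ is the $j$th largest eigenvalue of the form $W$ on $H$. The Cwikel--Lieb--Rozenblum inequality with $V=\Lambda|\nabla\chi|^2/\lambda$ shows that at most $LJ\lambda^{-d/2}$ of these eigenvalues exceed $\lambda$. Therefore $\lambda_j\le(LJ/j)^{2/d}$.
\end{proof}

\subsection{Geometric estimates}

We apply Lemma \ref{lm:shell} between consecutive level sets of an admissible function. Following products of singular values through these shells lets the contractions multiply without adding up the ranks. Determinant growth arguments of this type are familiar from dimension bounds for spaces of harmonic functions \cite{CM}. For concentric cubes, the exponent in the next theorem is that of \cite{HMP}. What we need is the explicit dependence on arbitrary $E$ and $F$.

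\begin{theorem}\label{thm:op}
Let $E,F$ be disjoint nonempty compact sets and let $\tau>0$. The number of singular values of $P_FP_E$ that exceed $e^{-\tau}$ is at most $L\lceil5\tau\rceil^{d-1}\capa(E,F)$.
\end{theorem}
\begin{proof}
Let $u$ be admissible. By truncation we may assume $0\le u\le1$. Put $J=\int|\nabla u|^d$, $M=\lceil5\tau\rceil$ and
\[
E_i=\{u\le i/M\},\qquad F_i=\{u\ge i/M\},\qquad T_i=P_{F_i}P_{E_{i-1}}.
\]
The complements of $E_i$ and $F_i$ are disjoint. So $I-P_{E_i}$ and $I-P_{F_i}$ have orthogonal ranges, and $P_{E_i}$ commutes with $P_{F_i}$. Since the sets are nested,
\[
P_{F_{i+1}}P_{E_0}=P_{F_{i+1}}P_{F_i}P_{E_i}P_{E_0}=T_{i+1}\,P_{F_i}P_{E_0}.
\]
By induction, $P_FP_E=P_FT_M\cdots T_1P_E$.

Lemma \ref{lm:shell} applies to $T_i$ with $\chi_i=\min\{1,(i-Mu)_+\}$. The energies $J_i=\int|\nabla\chi_i|^d$, $1\le i\le M$, have mean $M^{d-1}J$. Let $r=\lceil LM^{d-1}J\rceil$. The product of the $r$ largest singular values is the norm of the $r$th exterior power, so it is submultiplicative. Also, $z\mapsto\log(1+bz^{-2/d})$ is convex and decreasing for $b>0$. These two facts give
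\begin{align*}
-2r\log s_r(P_FP_E)
&\ge\sum_{j=1}^r\sum_{i=1}^M\log\Bigl(1+\bigl(j/(LJ_i)\bigr)^{2/d}\Bigr)
\ge M\sum_{j=1}^r\log\bigl(1+(j/r)^{2/d}\bigr)\\
&\ge Mr\log2\int_0^1t^{2/d}\,dt\ \ge\ \tfrac25Mr .
\end{align*}
Hence $s_r\le e^{-\tau}$, and at most $r-1<LM^{d-1}J$ singular values are larger. Take the infimum over $u$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every medium $A$ and every $0<\eps\le\delta/4$, we have $\rank_\eps(K^A_{XY})\lesssim\CC_\eps(X,Y)$.
\end{theorem}
\begin{proof}
Let $E=X^\eps$, $F=Y^\eps$, and use Lemma \ref{lm:point} with $\rho=\eps$. Then $g_x\in H_E$ for $x\in X$ and $g_y\in H_F$ for $y\in Y$, so $G_A(x,y)=a(P_FP_Eg_x,g_y)$. Discarding the singular values of $P_FP_E$ that are at most $e^{-\tau}$ changes each entry by $O(e^{-\tau}\eps^{2-d})$. This is at most $\eps$ for some $\tau\lesssim\log(1/\eps)$. Now apply Theorem \ref{thm:op}.
\end{proof}

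The same rank can be achieved with subsets of the data.

\begin{corollary}\label{cor:cur}
Under the assumptions of Theorem \ref{thm:upper}, there are subsets $S_1\subseteq X$ and $S_2\subseteq Y$ of size $O(\CC_\eps)$, which may depend on $A$, such that \eqref{eq:cur} has entrywise error at most $\eps$.
\end{corollary}
\begin{proof}
Let $r=\rank_{\eps^k}(K^A_{XY})$. If $K_{S_1S_2}$ is an $r\times r$ submatrix of maximal volume, the entrywise error of \eqref{eq:cur} is at most $(r+1)^2$ times the best possible for rank $r$ \cite{GTy}. By \eqref{eq:basic}, $r\lesssim k^{d-1}\CC_\eps\lesssim k^{d-1}\eps^{-2d}$. Since $\eps\le1/8$, we have $(r+1)^2\eps^k\le\eps$ for a large constant $k$.
\end{proof}

\section{Rank indicators}\label{sec:ind}

This section gives two discrete descriptions of the capacity. The first is suited to computation, and the second is the basis of the lower bound. No kernel is involved, and constants depend only on $d$.

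Fix $0<\rho\le\delta^6$. Put
\[
\tau=\log(1/\rho),\qquad R=\CC_\rho(X,Y),
\]
and let $h$ be the power of two with $\rho/2<\sqrt d\,h\le\rho$. In this section and the next, a \emph{cube} is a closed dyadic subcube $Q$ of $Q_0$ with side $\ell(Q)\ge h$, and $\lambda Q$ is its concentric dilate. Cubes of side $h$ are called \emph{cells}. A cell that meets $X$ lies in $X^\rho$, and likewise for $Y$.

Two cubes of a partition of $Q_0$ \emph{touch} if they intersect. They are \emph{adjacent}, written $Q\sim Q'$, if their intersection has dimension $d-1$. The partition is \emph{balanced} if the sides of touching cubes differ by a factor of at most two. In a balanced partition, each $Q$ touches $O(1)$ cubes, and all remaining cubes are at sup-norm distance at least $\ell(Q)/2$ from $Q$.

\subsection{Algorithm}

For a balanced partition $\TT$ in which every cube meeting $X\cup Y$ is a cell, define
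\[
D(\TT):=\min_U\sum_{Q\sim Q'}|U(Q)-U(Q')|^d .
\]
Here $U:\TT\to\R$ equals $0$ on the cells meeting $X$ and $1$ on the cells meeting $Y$.

\begin{lemma}\label{lm:disc}
For every such partition, $D(\TT)\asymp\capa(X^\rho,Y^\rho)$.
\end{lemma}
\begin{proof}
Given an admissible $u$, let $U(Q)$ be its mean over $Q$. For $Q\sim Q'$, Poincar\'e's inequality gives $|U(Q)-U(Q')|^d\lesssim\int_{Q\cup Q'}|\nabla u|^d$. Summing proves $D(\TT)\lesssim\capa(X^\rho,Y^\rho)$.

Conversely, let $U$ be a minimizer. Take a partition of unity $\{\varphi_Q\}$ on $Q_0$ with $\varphi_Q$ supported in $\frac54Q$ and $|\nabla\varphi_Q|\lesssim1/\ell(Q)$. Set $u_0=\sum U(Q)\varphi_Q$. Touching cubes are joined by at most $2^d$ successively adjacent cubes around a common point, so $\int_{Q_0}|\nabla u_0|^d\lesssim D(\TT)$. Extend $u_0$ to $\R^d$ by reflection, followed by a cutoff to its mean value. By Poincar\'e's inequality, this increases the energy by at most a constant factor.

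If a cell $q$ meets $X$, then $u_0=0$ on $\frac12q$. The balls of radius $3\rho$ about the centers of these cells cover $X^{2\rho}$ with bounded overlap. Poincar\'e's inequality on each ball yields $\rho^{-d}\int_{X^{2\rho}}|u_0|^d\lesssim D(\TT)$. The same bound holds for $1-u_0$ on $Y^{2\rho}$. Put $\zeta_X=(1-\dist(\cdot,X^\rho)/\rho)_+$, and define $\zeta_Y$ similarly. Then $u_0-\zeta_Xu_0+\zeta_Y(1-u_0)$ is admissible and has energy $O(D(\TT))$.
\end{proof}

\begin{algorithm}
\caption{\it Geometric rank indicator for two sets of points $X,Y$}\label{alg}
\emph{Input:} Disjoint sets $X,Y\subset Q_0$, accuracy $\rho\le\delta^6$\\
\emph{Output:} An estimate of $\CC_\rho(X,Y)$
\begin{algorithmic}
\STATE Starting from $Q_0$, subdivide every cube $Q$ that is not a cell and for which $3Q$ meets $X\cup Y$
\STATE In the adjacency graph of the resulting partition, merge the cells meeting $X$ into a source and the cells meeting $Y$ into a sink
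\STATE Compute, within a factor of two, the minimum $\mathcal E$ of $\sum_e|f_e|^{d/(d-1)}$ over unit flows $f$ from source to sink
\STATE Return $(\log(1/\rho)/\mathcal E)^{d-1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For $\rho\le\delta^6$, the output of Algorithm \ref{alg} is within a constant factor of $\CC_\rho(X,Y)$. The algorithm has a randomized implementation that succeeds with high probability and uses $((m+n)\log(1/\rho))^{1+o(1)}$ arithmetic operations.
\end{theorem}
\begin{proof}
For any two cubes,
\begin{equation}\label{eq:nest}
Q\cap P\ne\emptyset,\quad \ell(P)\ge2\ell(Q)\qquad\Longrightarrow\qquad 3Q\subset3P,\quad 5Q\subset5P .
\end{equation}
Suppose that two final cubes $P,Q'$ touch and that $\ell(P)\ge4\ell(Q')$. Applying \eqref{eq:nest} to the parent $Q$ of $Q'$ shows that $P$ would have been subdivided. So the partition $\TT$ is balanced, and Lemma \ref{lm:disc} applies. The duality between flows and potentials gives $\mathcal E=D(\TT)^{-1/(d-1)}$, which proves the first claim.

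Each point causes $O(1)$ subdivisions on each of $O(\tau)$ levels. The graph therefore has $N=O((m+n)\tau)$ edges, and it can be built level by level in $O(N\log N)$ operations. For fixed $p>1$, the minimum of $\sum|f_e|^p$ over unit flows can be found to inverse polynomial additive error in randomized time $N^{1+o(1)}$ \cite{CKL}. This accuracy suffices, since $D(\TT)\le N$ implies $\mathcal E\ge1/N$.
\end{proof}

\subsection{Disjoint paths}

A \emph{path} in a partition is a sequence of distinct, successively adjacent cubes whose first member meets $X$ and whose last member meets $Y$. These two members are its \emph{end cubes}. Paths are \emph{disjoint} if they share no cube.

\begin{theorem}\label{thm:paths}
Let $\rho\le\delta^6$. There is a balanced partition that contains $r\gtrsim\CC_\rho$ disjoint paths, $r\ge1$, each with $O(\tau)$ cubes, such that the $2r$ end cubes are distinct and no two of them touch. Conversely, a family of disjoint paths with $O(\tau)$ cubes each, in any balanced partition, has $O(\CC_\rho)$ members.
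\end{theorem}
\begin{proof}
Put $p=d/(d-1)$, and write $u_S$ for the mean of $u$ over $S$. Trudinger's inequality \cite{Tr} states that, on a Euclidean cube $P$, the mean of $\exp\bigl(c\,(|u-u_P|/\norm{\nabla u}_{L^d(P)})^{p}\bigr)$ is bounded by a constant. If $P$ has side at most $7$ and contains a cell $q$, Jensen's inequality on $q$ gives
\begin{equation}\label{eq:trud}
|u_q-u_P|\lesssim\tau^{1/p}\norm{\nabla u}_{L^d(P)} .
\end{equation}

We begin with the converse. Let $u$ be admissible for $(X^\rho,Y^\rho)$. Along a path with $O(\tau)$ cubes, apply \eqref{eq:trud} in the end cubes and Poincar\'e's inequality to consecutive cubes. H\"older's inequality then gives $1\lesssim\tau^{1/p}\norm{\nabla u}_{L^d}$, with the norm taken over the union of the path. Each path thus carries energy $\gtrsim\tau^{1-d}$, so there are $O(R)$ paths.

To construct the paths, we adapt a partition to an optimal flow and apply Menger's theorem.

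\emph{Step 1: a random path.} We use the probabilistic dual of discrete modulus (cf.\ \cite{AP}). Let $\mu$ be a probability distribution on the paths of the partition into cells, and let $\nu(q)$ be the probability that the path contains $q$. Choose $\mu$ to minimize $S=\sum_q\nu(q)^p$. Moving mass toward a single path $\gamma$ cannot decrease $S$. Hence the weights $w=\nu^{p-1}/S$ satisfy
\[
\sum_{q\in\gamma}w(q)\ge1\quad\text{for every path }\gamma,\qquad \sum_qw(q)^d=S^{1-d}.
\]
Let $U(q)$ be the least total weight of a sequence of adjacent cells from a cell meeting $X$ to $q$, truncated at $1$. Then reset $U$ to $0$ on the cells meeting $X$. The result equals $1$ on the cells meeting $Y$, and $|U(q)-U(q')|\le2(w(q)+w(q'))$ for $q\sim q'$. Lemma \ref{lm:disc} gives $\capa(X^\rho,Y^\rho)\lesssim S^{1-d}$, that is,
\begin{equation}\label{eq:S}
R^pS\lesssim\tau R .
\end{equation}

\emph{Step 2: mixed and heavy cubes.} Call $Q$ \emph{mixed} if $5Q$ meets both $X$ and $Y$. Then $7Q$ contains a cell meeting $X$ and a cell meeting $Y$. By \eqref{eq:trud}, every admissible $u$ has $\int_{7Q}|\nabla u|^d\gtrsim\tau^{1-d}$. So there are $O(R)$ mixed cubes of each size, and $O(\tau R)$ in all. Since $Q_0$ is mixed, we also obtain $R\gtrsim1$.

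Call $Q$ \emph{heavy} if the random path has a cell inside $3Q$ with probability at least $1/R$. Suppose that $Q$ is heavy and not mixed. Every path has an end cell that is not contained in $5Q$. A path with a cell inside $3Q$ therefore has at least $\ell(Q)/h$ cells inside $5Q$. Define $g=Rh^{1-d}\nu(q)$ on each cell $q$, and $g=0$ outside $Q_0$. Then
\[
\int_{5Q}g\ge\ell(Q),\qquad \int g^p=R^pS\lesssim\tau R .
\]
The Hardy--Littlewood maximal function $g^*$ thus satisfies $(g^*)^p\gtrsim|Q|^{-1}$ on $Q$. Almost every point lies in at most one cube of each size, so the values $|Q|^{-1}$ at that point are summed as a geometric series. Summing over the heavy cubes that are not mixed, and using the maximal theorem, we get
\[
\sum_Q1=\int\sum_Q\frac{\mathbf 1_Q}{|Q|}\lesssim\int(g^*)^p\lesssim\int g^p\lesssim\tau R .
\]

\emph{Step 3: the partition.} Starting from $Q_0$, subdivide every cube that is mixed or heavy and is not a cell. The resulting partition $\TT$ has $O(\tau R)$ cubes. It is balanced by \eqref{eq:nest}, as in the proof of Theorem \ref{thm:alg}. Cells are not mixed, because $5\rho<\delta$. Hence no cube of $\TT$ is mixed.

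\emph{Step 4: every cut is large.} Let $\mathcal Z\subset\TT$ be a set of $z$ cubes that contains a member of every path of $\TT$. The random path always has a cell inside a member of $\mathcal Z$. Members that are not cells are not heavy, so the probability of visiting one of them is at most $z/R$.

For the remaining members, let $|q-q'|$ be the sup-norm distance between the centers of two cells, divided by $h$. Let $v(q)$ be the maximum of $(1+|q-q'|)^{-1}$ over the cells $q'\in\mathcal Z$. Then $\sum_qv(q)^d\lesssim z\tau$. A path through $q'$ has an end cell $q$ with $|q-q'|\ge\delta/(4\rho)$, and it takes every smaller integer distance from $q'$ on the way. Its total $v$-weight is therefore at least $\log(\delta/(4\rho))\ge\tau/2$. By H\"older's inequality and \eqref{eq:S}, the probability of visiting a cell that belongs to $\mathcal Z$ is at most
\[
\frac2\tau\sum_q\nu(q)v(q)\lesssim\tau^{-1}S^{1/p}(z\tau)^{1/d}\lesssim(z/R)^{1/d}.
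\]
Thus $1\le z/R+C(z/R)^{1/d}$, which forces $z\gtrsim R$.

\emph{Step 5: selection.} By Menger's theorem, $\TT$ contains $\gtrsim R$ disjoint paths. They use $O(\tau R)$ cubes altogether, so at least half of them have $O(\tau)$ cubes. The two end cubes of one path can neither coincide nor touch, since they would then be mixed. The end cubes of a path touch those of only $O(1)$ other paths. A greedy selection now keeps a fixed fraction of the paths, with no two end cubes touching.
\end{proof}

\section{Lower bound for the numerical rank}\label{sec:lower}

We keep the notation of Section \ref{sec:ind} and fix the $r$ paths from Theorem \ref{thm:paths}. Let $N\lesssim\tau r$ be their total number of cubes. Relabel the data so that $x_i\in X$ and $y_i\in Y$ lie in the end cubes of the $i$th path. These $2r$ points are distinct. Constants now depend on $d$, $\Lambda$ and $\eta$.

\subsection{Wires}

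To each cube $Q$ of a path we assign an open \emph{block}. It is the interior of $\frac{33}{32}Q$ if $Q$ is an end cube, and the interior of $\frac78Q$ otherwise. Two consecutive cubes share a face of some side $\ell$. Their \emph{bridge} is the open axis-parallel box with all sides $\ell/2$, centered at the center of that face. The \emph{wire} $\Omega_i$ is the union of the blocks and bridges of the $i$th path, and $\Omega=\bigcup_i\Omega_i$. The wire $\Omega_i$ contains $B(x_i,h/64)$ and $B(y_i,h/64)$.

We record the separation properties of these pieces, measuring distances in the sup norm.
\begin{itemize}
\item An end block extends by at most $\ell(Q)/32$ into a touching cube $Q$, while the block of $Q$ stays $\ell(Q)/16$ away from $\partial Q$. End cubes do not touch each other. So any two blocks are separated.
\item A bridge stays $\ell/4$ away from all cubes other than its own two. An end block extends by at most $\ell/16$ into these two cubes. So a bridge is separated from all blocks other than its own two, each of which it enters through the interior of a face.
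\item Inside a cube $Q$, the part of a bridge outside the block lies within $\ell(Q)/16$ of one face of $Q$. A bridge at a different face stays $\ell(Q)/8$ away from that face, and two bridges at the same face are $\ell(Q)/4$ apart.
\end{itemize}
All these separations are at least a fixed multiple of the local side length. In particular, the wires are connected and pairwise disjoint. For $f\in H^1(\Omega)$, let $f_Q$ denote its mean over the block of $Q$.

\begin{lemma}\label{lm:ext}
Every $f\in H^1(\Omega)$ has an extension $\tilde f\in H$ with
\begin{equation}\label{eq:ext}
\norm{\tilde f}^2\lesssim\int_\Omega|\nabla f|^2+\sum_Q\ell(Q)^{d-2}f_Q^2 .
\end{equation}
Moreover, summing over pairs $Q,Q'$ of consecutive cubes,
\begin{equation}\label{eq:poin}
\sum\ell(Q)^{d-2}(f_Q-f_{Q'})^2\lesssim\int_\Omega|\nabla f|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\omega_Q$ be the block of $Q$ together with its one or two bridges. Let $\omega_Q^*$ be the union of $\omega_Q$ and the blocks at the other ends of these bridges. The sets $\omega_Q^*$ are connected Lipschitz polyhedra with bounded overlap, and they have finitely many shapes up to similarity. Their scaled Poincar\'e and extension constants are therefore uniform. Poincar\'e's inequality gives \eqref{eq:poin} and
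\[
\ell(Q)^{-2}\int_{\omega_Q^*}f^2\lesssim\int_{\omega_Q^*}|\nabla f|^2+\ell(Q)^{d-2}f_Q^2 .
\]
By the separation properties, there is a constant $c>0$ such that the $c\ell(Q)$-neighborhood of $\omega_Q$ meets $\Omega$ only inside $\omega_Q^*$. These neighborhoods have bounded overlap. Choose functions $0\le\psi_Q\le1$ supported in them, with $|\nabla\psi_Q|\lesssim1/\ell(Q)$ and $\sum\psi_Q=1$ on $\Omega$. Extend each $f|_{\omega_Q^*}$ to $\R^d$, multiply by $\psi_Q$, and sum. The result equals $f$ on $\Omega$ and satisfies \eqref{eq:ext}.
\end{proof}

Define a self-adjoint operator $B$ on $H$ by
\[
a(Bf,g)=\int_\Omega A\nabla f\cdot\nabla g .
\]
Then $0\preceq B\preceq I$, and $\ker B$ consists of the functions that are constant on each wire. Long wires give $B$ small positive eigenvalues. The next lemma shows that their product loses only a constant factor per cube.

\begin{lemma}\label{lm:spec}
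There is a constant $\beta\in(0,1)$ such that the spectrum of $B$ in $(0,\beta)$ consists of at most $N$ eigenvalues $\beta_1\le\beta_2\le\cdots$, counted with multiplicity, and $\prod_j\beta_j\ge e^{-CN}$.
\end{lemma}
\begin{proof}
Let $Q^1$ denote the first cube of the path containing $Q$. Define $T:H\to\R^{N-r}$ by
\[
(Tf)_Q=\ell(Q)^{d/2-1}(f_Q-f_{Q^1}),\qquad Q\ne Q^1 .
\]
Let $f\perp\ker B$, and let $\tilde f$ be the extension of the function that equals $f-f_{Q^1}$ on each wire. Then $f-\tilde f\in\ker B$. By \eqref{eq:ext}, there is $C_1\ge1$ with
\[
\norm f^2\le\norm{\tilde f}^2\le C_1\bigl(a(Bf,f)+|Tf|^2\bigr).
\]
Put $\beta=1/(2C_1)$. On the spectral subspace for $(0,\beta)$ we obtain $|Tf|^2\ge\beta\norm f^2$. So that subspace has dimension at most $N-r$.

Let $Z$ be the matrix that maps $Tf$ to the vector with entries $\ell(Q)^{d/2-1}(f_Q-f_{Q'})$, where $Q'$ precedes $Q$. It is lower bidiagonal, with unit diagonal and with subdiagonal entries of size at most $2^{d/2-1}$. Hence $\det Z=1$ and $\norm Z\lesssim1$. It follows that any subfamily of the singular values of $Z$ has product at least $e^{-CN}$.

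By \eqref{eq:poin}, $|ZTf|^2\lesssim a(Bf,f)$. Thus $T$ maps the span of the eigenvectors for $\beta_1,\dots,\beta_j$ onto a $j$-dimensional space on which $|Zv|^2\lesssim\beta_j|v|^2$. The square of the $j$th smallest singular value of $Z$ is therefore $O(\beta_j)$. Multiplying over $j$ proves the lemma.
\end{proof}

\subsection{Determinant estimate}

We now vary the conductivity of the wires, setting $A_t=(1+t\mathbf 1_\Omega)A$. The analytic dependence on $t$ through the resolvent of $B$ is a standard tool in the theory of composites \cite{GP}. Here we apply it to a large minor.

\begin{lemma}\label{lm:det}
For every $\eta\in(0,1]$ there is $t\in[\eta/2,\eta]$ with
\[
\bigl|\det[G_{A_t}(x_i,y_j)]_{i,j=1}^r\bigr|\ge e^{-C\tau r}.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lm:point} with radius $h/64$. The vectors $g_{x_i},g_{y_j}$ have norm at most $e^{C\tau}$. The energy form of $A_t$ is $a((I+tB)\,\cdot\,,\cdot)$, and $A_t=(1+t)A$ on the balls about $x_i$ and $y_j$. Therefore
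\[
G_{A_t}(x_i,y_j)=a\bigl((I+tB)^{-1}g_{x_i},g_{y_j}\bigr).
\]
Put $s=1/t$, complexify $H$, and define
\[
\Psi(s)=\det\bigl[a\bigl(s(s+B)^{-1}g_{x_i},g_{y_j}\bigr)\bigr],\qquad
\Phi(s)=\Psi(s)\prod_j(s+\beta_j).
\]
By Lemma \ref{lm:spec}, these functions are meromorphic in $\mathcal D=\{\operatorname{Re}s>-\beta/2,\ |s|<4/\eta\}$.

\emph{Upper bound in $\mathcal D$.} For $s\in\mathcal D$ and $\lambda\ge\beta$ we have $|s|\le|s+\lambda|$. So $s(s+B)^{-1}$ is the orthogonal direct sum of a contraction and the scalars $s/(s+\beta_j)$. Its $r$th exterior power has norm at most $\prod_j\max\{1,|s|/|s+\beta_j|\}$. Since $N\lesssim\tau r$,
\begin{equation}\label{eq:phiup}
|\Phi(s)|\le(1+|s|)^N\prod_{i=1}^r\norm{g_{x_i}}\,\norm{g_{y_i}}\le e^{C\tau r}.
\end{equation}
In particular, the singularities of $\Phi$ in $\mathcal D$ are removable.

\emph{Lower bound at $s=0$.} As $s\to0$, the operator $s(s+B)^{-1}$ tends to the orthogonal projection $\Pi$ onto $\ker B$. Let $\varphi\in\ker B$. Both $a(g_{x_i},\varphi)$ and $a(g_{y_i},\varphi)$ equal the value of $\varphi$ on $\Omega_i$, because $w_{x_i}$ and $w_{y_i}$ vanish outside $\Omega_i$ and have integral one. Hence
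\[
\Pi g_{x_i}=\Pi g_{y_i}=:e_i,
\]
and $\Psi(0)$ is the Gram determinant of $e_1,\dots,e_r$.

By Lemma \ref{lm:ext}, the function that is $1$ on $\Omega_i$ and $0$ on the other wires has an extension $\varphi_i\in\ker B$ with $\norm{\varphi_i}^2\lesssim\tau$. It satisfies $a(e_i,\varphi_i)=1$ and $a(e_j,\varphi_i)=0$ for $j\ne i$. So $e_i$ is at distance at least $1/\norm{\varphi_i}$ from the span of the other $e_j$, and $\Psi(0)\ge(C\tau)^{-r}$. Together with Lemma \ref{lm:spec}, this gives
\begin{equation}\label{eq:philow}
|\Phi(0)|\ge e^{-C\tau r}.
\end{equation}

\emph{Continuation.} Let $\mathcal I=[1/\eta,2/\eta]$, and let $\omega$ be the harmonic measure of $\mathcal I$ at $0$ in $\mathcal D\setminus\mathcal I$. It is positive and depends only on $\beta$ and $\eta$. The two-constants theorem \cite{Ran} states that
\[
|\Phi(0)|\le\bigl(\max_{\mathcal I}|\Phi|\bigr)^{\omega}\bigl(\sup_{\mathcal D}|\Phi|\bigr)^{1-\omega}.
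\]
By \eqref{eq:phiup} and \eqref{eq:philow}, some $s\in\mathcal I$ has $|\Phi(s)|\ge e^{-C\tau r}$, with a larger $C$. At that point $|\Psi(s)|\ge(1+2/\eta)^{-N}|\Phi(s)|$, which proves the lemma.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge3$, $\Lambda\ge1$ and $0<\eta\le1$. There are constants $c,C,k>0$, depending only on $d,\Lambda,\eta$, with the following property. For all disjoint nonempty finite sets $X,Y\subset[0,1]^d$, every medium $A$ with $I\preceq A\preceq\Lambda I$, and every $0<\eps\le\delta^k$,
\[
c\,\CC_\eps(X,Y)\le\max_{A\preceq A'\preceq(1+\eta)A}\rank_\eps\bigl(K^{A'}_{XY}\bigr)\le C\,\CC_\eps(X,Y).
\]
The lower bound holds for a medium $A'=(1+t\mathbf 1_\Omega)A$, where $t\in[\eta/2,\eta]$ and $\Omega$ is a finite union of boxes determined by $X$, $Y$, $\eps$ and $k$.
\end{theorem}
\begin{proof}
We will take $k\ge6$. The upper bound is then Theorem \ref{thm:upper} with $2\Lambda$ in place of $\Lambda$.

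For the lower bound, let $\rho\le\delta^6$ and let $W$ be the $r\times r$ submatrix in Lemma \ref{lm:det}. Its entries are at most $e^{C\tau}$ and $r\le h^{-d}$, so $s_1(W)\le e^{C\tau}$. Put $j=\lceil r/2\rceil$. From $|\det W|\le s_1^{\,j-1}s_j^{\,r-j+1}$ we obtain $s_j(W)\ge e^{-C\tau}$. Hence there is a constant $k_1\ge1$ with $s_j(W)>r\rho^{k_1}$. An $r\times r$ matrix with entries of size at most $\rho^{k_1}$ has $2$-norm at most $r\rho^{k_1}$. Therefore
\[
\rank_{\rho^{k_1}}\bigl(K^{A_t}_{XY}\bigr)\ge\rank_{\rho^{k_1}}(W)\ge r/2\gtrsim\CC_\rho .
\]
Set $k=6k_1$. Given $\eps\le\delta^k$, choose $\rho=\eps^{1/k_1}$. Then $\CC_\rho\ge k_1^{1-d}\CC_\eps$ by \eqref{eq:basic}.
\end{proof}

\textit{Remark.} If also $\eps\le1/(mn)$, Theorem \ref{thm:main} holds with $\rank_\eps$ replaced by the number of singular values larger than $\eps$. Indeed, that number lies between $\rank_\eps$ and $\rank_{\eps^2}$, and \eqref{eq:basic} applies.

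\section{The Coulomb case}\label{sec:coulomb}

This section shows that the kernel $\kappa(x,y)=|x-y|^{2-d}$ attains the capacity bound without perturbation when the data sample solid bodies finely enough.

\subsection{Solid bodies}

Call a nonempty compact set $E$ \emph{$\theta$-solid} if $E\cap B(x,t)$ contains a closed ball of radius $\theta t$ for all $x\in E$ and $0<t\le1$. Let $\mathcal M(E,F)$ be the number of dyadic subcubes $Q$ of $Q_0$, of any size, for which $5Q$ meets both $E$ and $F$. We again call these cubes mixed. Constants depend only on $d$ and $\theta$.

\begin{theorem}\label{thm:coulomb}
There are $c,k>0$ with the following property. Let $E,F\subset Q_0$ be disjoint and $\theta$-solid, let $\delta_0=\min\{\dist(E,F),1/2\}$, and let $0<\eps\le\delta_0^k$. If $X\subset E$ and $Y\subset F$ are finite and $\delta_{E,X},\delta_{F,Y}\le c\,\delta_0/\log^2(1/\eps)$, then the Coulomb matrix satisfies
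\[
\rank_\eps(K_{XY})\asymp\CC_\eps(X,Y)\asymp\mathcal M(E,F)\log^{d-1}(1/\eps).
\]
\end{theorem}
\begin{proof}
Write $\mathcal M=\mathcal M(E,F)$ and $\tau=\log(1/\eps)$. Mixed cubes have side $\gtrsim\delta_0$, so $1\le\mathcal M\lesssim\delta_0^{-d}$.

\emph{Step 1: upper bounds.} Theorem \ref{thm:upper} and \eqref{eq:basic} give $\rank_\eps(K_{XY})\lesssim\CC_\eps$. Put $\sigma=\dist(\cdot,E)+\dist(\cdot,F)$. The function
\[
u=\frac{\dist(\cdot,E^\eps)}{\dist(\cdot,E^\eps)+\dist(\cdot,F^\eps)}
\]
satisfies $|\nabla u|\lesssim1/\sigma$. The maximal non-mixed dyadic cubes tile $Q_0$. There are at most $2^d\mathcal M$ of them, and $\sigma\ge\ell(Q)$ on each. Hence $\int_{Q_0}\sigma^{-d}\lesssim\mathcal M$. Folding $5Q_0$ onto $Q_0$ by reflections does not increase $\sigma$, so the same bound holds on $5Q_0$. Cutting $u$ off to a constant in $5Q_0\setminus3Q_0$ gives $\CC_\eps\lesssim\mathcal M\tau^{d-1}$. It remains to prove $\rank_\eps(K_{XY})\gtrsim\mathcal M\tau^{d-1}$.

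\emph{Step 2: one mixed cube.} We work in $H$ with $A=I$. Separation of variables shows that, for concentric spheres $S,S'$ with ratio of radii $\lambda<1$, the operator $P_{S'}P_S$ has singular values $\lambda^{j+d/2-1}$. The singular vectors for degree $j$ are the single-layer potentials of the spherical harmonics of degree $j$.

For each mixed $Q$, choose closed balls $B_Q,B'_Q\subset7Q$ of radius $\theta\ell(Q)/3$ with $3B_Q\subset E$ and $3B'_Q\subset F$. An inversion maps their boundaries to concentric spheres with ratio at least some constant $\lambda_0\in(0,1)$. The associated Kelvin transform is unitary on $H$, so it preserves these singular values.

Let $p\ge4(d+2)$ be an integer, and let $D_p\asymp p^{d-1}$ be the dimension of the spherical harmonics of degree less than $p$. Let $V_Q\subset H_{\partial B_Q}$ and $V'_Q\subset H_{\partial B'_Q}$ be the closed spans of the single-layer potentials of degree at least $p$. Each has codimension $D_p$. By interlacing, the form $a$ on $V_Q\times V'_Q$ has at least $D_{3p}-2D_p\ge D_p$ singular values that are at least $\lambda_0^{4p}$. Fix $D_p$ corresponding pairs of orthonormal singular vectors $f_{Q,i},f'_{Q,i}$.

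\emph{Step 3: many cubes.} For dyadic cubes $P,Q$ put
\[
\Delta(P,Q)=\frac{\max\{\ell(P),\ell(Q)\}+\dist(P,Q)}{\min\{\ell(P),\ell(Q)\}}.
\]
For fixed $Q$ and $t\ge1$, only $O(t^{d+1})$ cubes $P$ have $\Delta(P,Q)\le t$. For mixed $P,Q$, the distance between $B_Q$ and $B'_P$ is at least $\frac23\theta\max\{\ell(P),\ell(Q)\}$ and at least $\dist(7P,7Q)$. It is therefore $\gtrsim\Delta(P,Q)$ times the smaller radius. A potential on the larger sphere is harmonic within that distance of the smaller ball. The formula for concentric spheres then shows that $a$ has norm at most $(C/\Delta(P,Q))^p$ on $V_Q\times V'_P$.

For a large constant $\Delta_0$, select greedily $\gtrsim\mathcal M$ mixed cubes with pairwise $\Delta\ge\Delta_0$. Let $W=[a(f_{Q,i},f'_{P,j})]$ be the block matrix indexed by these cubes. Its order is $r\asymp\mathcal Mp^{d-1}$. In each block row and column, the norms of the off-diagonal blocks add up to at most
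\[
\sum_{P\ne Q}\Delta(P,Q)^{-p/2}\le C\Delta_0^{d+1-p/2}\le\Delta_0^{-p/4}\le\tfrac12\lambda_0^{4p}.
\]
Here $\Delta_0$ can be chosen independently of $p$. The Schur test gives $s_r(W)\ge\frac12\lambda_0^{4p}$.

\emph{Step 4: sampling.} Outside $B_Q^*=\frac32B_Q$, the function $f_{Q,i}$ equals the potential of a signed measure on $\partial B_Q^*$. Expanding in spherical harmonics shows that this measure has total variation $O(\ell(Q)^{d/2-1})=O(1)$. The same holds for $f'_{P,j}$. Up to the normalizing constant of $G_I$, each entry of $W$ is the integral of $\kappa$ against two such measures.

We move these measures to the data by the usual norming-set argument \cite{Wen}. For $y\in F$, the point $y$ lies outside $2B_Q^*$. The expansion of $\kappa(\cdot,y)$ about the center, truncated at degree $j$, thus has error $O(\delta_0^{2-d}j^d2^{-j})$ on $B_Q^*$. This is at most $\eps$ for some $j\lesssim\tau$. Every point of $B_Q^*$ is within $2\delta_{E,X}$ of $X\cap B_Q^*$. If $c$ is small, Markov's inequality shows that the maximum modulus on $B_Q^*$ of a polynomial of degree at most $j$ is at most twice its maximum modulus on $X\cap B_Q^*$. By the Hahn--Banach theorem, each measure can be replaced by one on $X\cap B_Q^*$ with the same moments up to degree $j$ and at most twice the total variation. Doing the same on $Y$ gives
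\[
\norm{W-VK_{XY}V'^{\,T}}_{\max}\lesssim\eps,
\]
where the rows of the matrices $V,V'$ have $\ell^1$-norm $O(1)$.

If $\rank_\eps(K_{XY})<r$, it follows that $\frac12\lambda_0^{4p}\le s_r(W)\lesssim r\eps$. Take $p=\lfloor\tau/(8\log(1/\lambda_0))\rfloor$, which is at least $4(d+2)$ for large $k$. Then $\eps^{1/2}\lesssim\delta_0^{-d}\tau^{d-1}\eps$. This is false when $\eps\le\delta_0^k$ and $k$ is large. Hence $\rank_\eps(K_{XY})\ge r\gtrsim\mathcal M\tau^{d-1}$.
\end{proof}

\subsection{Examples}

\textbf{Example 1. Bodies that almost touch.}
Consider two bodies of fixed size in $\R^3$, separated by a small gap $\delta_0$, with sampling and accuracy as in Theorem \ref{thm:coulomb}. For two axis-parallel cubes that almost share a face, an edge or a vertex, the number of mixed cubes of side $\ell\ge\delta_0$ is of order $\ell^{-2}$, $\ell^{-1}$ or $1$. The numerical rank of the Coulomb matrix is therefore of exact order
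\[
\delta_0^{-2}\log^2(1/\eps),\qquad\delta_0^{-1}\log^2(1/\eps),\qquad\log(1/\delta_0)\log^2(1/\eps),
\]
respectively. For two balls, the mixed cubes of side $\ell$ cover a disc of radius about $\sqrt\ell$, and the rank is of order $\delta_0^{-1}\log^2(1/\eps)$.

\textbf{Example 2. The perturbation is needed for thin sets.}
Let $X$ and $Y$ be $\eps$-dense subsets of two fixed, disjoint, parallel segments in $Q_0$. The Coulomb kernel is analytic along the segments, so polynomial approximation in one variable gives $\rank_\eps(K_{XY})\lesssim\log(1/\eps)$. On the other hand, $X^\eps$ and $Y^\eps$ contain the segments, and two nondegenerate continua have positive conformal capacity \cite{Loe}. Thus $\CC_\eps\asymp\log^{d-1}(1/\eps)$ for small $\eps$. The maximum in \eqref{eq:main} therefore cannot be removed. By Theorem \ref{thm:main}, once $\eps$ is small enough, a one percent change of the medium can raise the rank on two segments to the same order as on two solid bodies.

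\section{Conclusion}\label{sec:concl}

For elliptic Green's kernels in a fixed dimension $d\ge3$, and for accuracies below a fixed power of the gap $\delta$, the conformal capacity of the thickened data determines the worst-case numerical rank near any given medium, up to constant factors. This holds for every pair of disjoint finite point sets. The same quantity counts disjoint short paths between the sets, and it can be estimated in almost linear time from the points alone.

The constants depend on $d$, so the results do not address high-dimensional data, and they do not cover non-elliptic kernels such as the Gaussian. Corollary \ref{cor:cur} shows that subsets of size $O(\CC_\eps)$ exist, but gives no fast rule for finding them. Finally, Example 2 shows that the rank of the unperturbed Coulomb kernel on thin sets depends on more than capacity, and we leave its characterization open.

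\end{document}
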